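\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\OT}{\operatorname{OT}_\eps}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Pe}{\mathcal{P}_\eps}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Low Temperature:\\ From Swapped Pairs to Minimax Rates in Inverse Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal transport recovers a cost function from $n$ pairs drawn from an entropic transport plan with unknown marginals. Existing finite-sample guarantees deteriorate exponentially in the inverse temperature $1/\eps$. We show that for smooth non-degenerate costs and arbitrary bounded densities on $[0,1]^d$, a logistic regression on nearby pairs has mean squared error $O(n^{-1}+n^{-2}\eps^{-d/2})$. Already for bilinear costs, no estimator improves on this by more than a logarithmic factor. About $\eps^{-d/4}$ pairs are therefore necessary and sufficient. The standard estimator, which minimizes a Sinkhorn loss, needs the square of this number. For $d\ge4$ it is consistent beyond roughly $\eps^{-d/2}$ pairs, and between the two thresholds it can converge to exactly twice the true cost.
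\end{abstract}

\section{Introduction}

Paired data are often modeled as the outcome of a noisy matching. Workers are matched to jobs, spouses to each other, and images to captions, and the goal is to learn the criterion behind the matches. Inverse optimal transport is the standard formulation of this task \citep{dupuy2014,stuart2020,carlier2023sista}. It also underlies contrastive representation learning \citep{shi2023}.

The model has a temperature $\eps>0$, which sets the amount of noise. Low temperatures describe strongly dependent pairs, and they are also where the statistical theory is weakest. As $\eps$ decreases, the data concentrate near the graph of a map, and it becomes unclear how much they reveal about the cost of matches that were not made.

To state the problem, let $\Omega=[0,1]^d$ and let $c_\theta=\sum_{k=1}^p\theta_kc_k$ be a linear family of costs on $\Omega^2$. For probability measures $\mu,\nu$ on $\Omega$, with set of couplings $\Pi(\mu,\nu)$, define
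\begin{align}
\OT(\mu,\nu;\theta):=\min_{\pi\in\Pi(\mu,\nu)}\int c_\theta\,d\pi+\eps\kl(\pi\Vert\mu\otimes\nu). \label{eq:eot}
\end{align}
We observe independent pairs $Z_i=(X_i,Y_i)$, $i\le n$, from the minimizer $P$, called the \emph{entropic plan}. The temperature is known, the marginals are not, and we wish to estimate $\theta$, which lies in a compact convex set $\Theta\subset\R^p$. With $\mu_n,\nu_n$ the empirical marginals, the standard method is the \emph{Sinkhorn estimator}
\begin{align}
\tilde\theta_n\in\argmin_{\theta'\in\Theta}\Lo_n(\theta'),\qquad
\Lo_n(\theta'):=\frac1\eps\Big[\frac1n\sum_{i=1}^nc_{\theta'}(X_i,Y_i)-\OT(\mu_n,\nu_n;\theta')\Big]. \label{eq:sinkhorn}
\end{align}
At a fixed temperature, it converges at the parametric rate. The best finite-sample analysis that we know of, due to \citet{andrade2024} for a penalized version, bounds the statistical error by a quantity of order $e^{C/\eps}/\sqrt n$. This leaves two questions open. How many pairs are really needed at low temperature? And does the Sinkhorn estimator make the best use of them?

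\paragraph{Contributions.}
We answer both questions for marginals with bounded densities, without assuming that the densities or the transport map are smooth. Section~\ref{sec:practice} presents instances of the model and shows that some condition on the marginals is needed. In Section~\ref{sec:theory}, we give an estimator with mean squared error $O(n^{-1}+n^{-2}\eps^{-d/2})$ and a lower bound that matches it up to a factor $\log^{d/2}(1/\eps)$ in the second term. We then prove a polynomial guarantee for the Sinkhorn estimator and show that it is nevertheless inconsistent for $n=\eps^{-a}$ with $d/4<a<d/2$. In terms of the mutual information $I$ of a pair, the problem needs about $e^{I/2}$ observations, whereas the Sinkhorn estimator needs about $e^{I}$. Complete proofs are in the appendices.

\section{Inverse Optimal Transport in Practice}\label{sec:practice}

\paragraph{Example 1: Affinity Matrices.}
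In the matching model of \citet{dupuy2014}, $x$ and $y$ are vectors of traits and $c_A(x,y)=-x^\top Ay$. The parameter is the affinity matrix $A$, and $\eps$ measures the weight of unobserved traits. We call this family, with $\Theta=\{A\in\R^{d\times d}:\|A\|_{\rm op}\le3\}$ and the Frobenius norm, the \emph{bilinear model}. Adding a function of $x$ or of $y$ to the cost does not change the plan, so this model also covers learning a Mahalanobis metric.

\paragraph{Example 2: Contrastive Learning.}
Let $x$ and $y$ be fixed embeddings of an image and a caption, scored through linear heads by $x^\top Ay/\eps$. If only one of the two marginal constraints is imposed in the transport problem in \eqref{eq:sinkhorn}, then $\Lo_n$ becomes the InfoNCE loss up to a constant \citep{shi2023}. Imposing both gives a contrastive loss in which the similarity matrix is scaled to be doubly stochastic. Temperatures near $10^{-2}$ are common in this setting \citep{radford2021}.

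\paragraph{Example 3: Discrete Types.}
Let $\mu=\nu$ be uniform on $\{0,e_1\}$ and let $A=\lambda I_d$. The entropic plan gives the event $X\ne Y$ probability $1/(1+e^{\lambda/(2\eps)})$. Samples of size $n$ from $\lambda=1$ and $\lambda=2$ are therefore within $ne^{-1/(2\eps)}$ in total variation. Hence a guarantee that holds for all marginals must be exponential in $1/\eps$. We will see that an upper bound on the densities removes this obstruction.

\section{Theoretical Analysis of the Sample Complexity}\label{sec:theory}

We first reduce the problem to a logistic regression in which the marginals do not appear, and determine how much information this regression contains. We then use the same reduction to explain the behavior of the Sinkhorn loss.

\paragraph{Preliminaries.}
The features $c_k$ are of class $C^3$ on a neighborhood of $\Omega^2$, and $\nabla_{xy}c$ is the $d\times d$ matrix of mixed second derivatives. Fix $\Lambda\ge1$ and $\kappa>0$. Let $\Pe$ be the set of pairs $(\theta,P)$ such that $\theta\in\Theta$, $P$ is an entropic plan for $c_\theta$, and the following holds.

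\begin{assumption}\label{asm}
\emph{(i)} The marginals of $P$ have Lebesgue densities bounded by $\Lambda$.
\emph{(ii)} The singular values of $\nabla_{xy}c_\theta$ are at least $\kappa$ on $\Omega^2$.
\emph{(iii)} $\E_P\|\nabla_{xy}c_v(Z)\|_F^2\ge\kappa^2|v|^2$ for all $v\in\R^p$.
\end{assumption}

The densities may be discontinuous and may vanish on arbitrary sets. Condition (ii) is the usual non-degeneracy condition of optimal transport, and it concerns only the true parameter. Condition (iii) excludes directions in which the cost changes only by a function of $x$ plus a function of $y$, since these cannot be identified. In the bilinear model we take $\kappa=1$, so that (iii) is automatic.

Throughout, $c,C,\eps_0$ denote positive constants that depend only on $d,\Lambda,\kappa,\Theta$ and the features. We assume $\eps\le\eps_0$ and $n\ge2$.

We use the following standard facts \citep[Section 4]{nutz2021}. The minimizer in \eqref{eq:eot} is unique, and there are bounded functions $\varphi,\psi$ such that
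\begin{align}
\frac{dP}{d(\mu\otimes\nu)}(x,y)=e^{[\varphi(x)+\psi(y)-c_\theta(x,y)]/\eps},\qquad \OT(\mu,\nu;\theta)=\int\varphi\,d\mu+\int\psi\,d\nu. \label{eq:gibbs}
\end{align}
Conversely, a coupling with a density of this form is the minimizer. In particular, any probability density $f(x)g(y)e^{-c_\theta(x,y)/\eps}$ on $\Omega^2$ with bounded $f,g\ge0$ is the entropic plan of its own marginals.

\paragraph{From Transport Plans to Swapped Pairs.}
For $z=(x,y)$ and $z'=(x',y')$, let $S(z,z')=((x,y'),(x',y))$ be the configuration in which the partners are exchanged. Define $D=D(z,z')\in\R^p$ by
\begin{align}
\eps\ip{v,D}:=c_v(x,y')+c_v(x',y)-c_v(x,y)-c_v(x',y')=-\Delta x^\top\bar M_v\,\Delta y. \label{eq:D}
\end{align}
Here $\Delta x=x-x'$, $\Delta y=y-y'$, and $\bar M_v$ is the average of $\nabla_{xy}c_v$ over the product of the segments $[x,x']\times[y,y']$.

The swap $S$ preserves $(\mu\otimes\nu)^{\otimes2}$ and changes the sign of $D$. By \eqref{eq:gibbs}, it multiplies the density of $P\otimes P$ by $e^{-\ip{\theta,D}}$. Consequently, under $P\otimes P$,
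\begin{align}
\Pr\big[(z,z')\ \big|\ \{(z,z'),S(z,z')\}\big]=\frac{1}{1+e^{-\ip{\theta,D(z,z')}}}. \label{eq:logistic}
\end{align}
The unknown potentials have cancelled. This is the classical pairwise conditional likelihood \citep{kalbfleisch1978,liang2000}. We apply it only at the scale $\sqrt\eps$.

Let $h=1/\lceil\eps^{-1/2}\rceil$, so that $\sqrt\eps/2\le h\le\sqrt\eps$, and partition $\Omega$ into cubes of side $h$. A \emph{cell} is a product of two such cubes. Let $w(z,z')$ be the indicator that $z$ and $z'$ lie in the same cell. With $\ell(t)=\log(1+e^{-t})$, the \emph{swap estimator} is any solution of the convex problem
\begin{align}
\hat\theta_n\in\argmin_{\theta'\in\Theta}\ \sum_{i<j}w(Z_i,Z_j)\,\ell\big(\ip{\theta',D(Z_i,Z_j)}\big). \label{eq:swap}
\end{align}

\begin{theorem}\label{thm:upper}
For every $(\theta,P)\in\Pe$,
\[
\E_P|\hat\theta_n-\theta|^2\le C\Big(\frac1n+\frac1{n^2\eps^{d/2}}\Big).
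\]
\end{theorem}

The second term is the reciprocal of the number of pairs of observations that share a cell. The difficulty is to show that there are this many such pairs, and that they are informative in every direction, when nothing is known about the regularity of the plan. The next proposition does both. We write $P_Q$ for $P$ conditioned on a cell $Q$.

\begin{proposition}\label{prop:cells}
For every $(\theta,P)\in\Pe$ there is a family $\mathcal G$ of cells such that $P(Q)\ge ch^d$ for all $Q\in\mathcal G$, and
\[
\sum_{Q\in\mathcal G}P(Q)\,\E_{P_Q\otimes P_Q}\ip{v,D}^2\ge c|v|^2\qquad\text{for all }v\in\R^p.
\]
\end{proposition}

The proof, in Appendix~\ref{app:geometry}, has two steps. An entropy argument shows that $O(h^{-d})$ of the $h^{-2d}$ cells carry most of the mass. Within such a cell the plan is comparable to a product measure, and the density bound forces both factors to spread out in every direction. The rate in Theorem~\ref{thm:upper} is optimal up to a logarithmic factor.

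\begin{theorem}\label{thm:lower}
There is $\Lambda_0=\Lambda_0(d)$ such that, in the bilinear model with $\Lambda\ge\Lambda_0$, every estimator $\hat A$ satisfies
\[
\sup_{(A,P)\in\Pe}\E_P\|\hat A-A\|_F^2\ge c\min\Big\{1,\ \frac1n+\frac1{n^2(\eps\log(1/\eps))^{d/2}}\Big\}.
\]
\end{theorem}

Thus, up to logarithms, the number of pairs needed for a small error $\delta$ is $\delta^{-2}+\delta^{-1}\eps^{-d/4}$.

\paragraph{From Swapped Pairs to the Sinkhorn Loss.}
Proposition~\ref{prop:cells} also implies that the population version of $\Lo_n$ grows quadratically around $\theta$, with a constant independent of the temperature (Lemma~\ref{lem:growth}). This gives a polynomial guarantee for the standard method. Let $\tau_n$ equal $n^{-1/2}$ for $d\le3$, $n^{-1/2}\log n$ for $d=4$, and $n^{-2/d}$ for $d\ge5$.

\begin{theorem}\label{thm:sink}
For every $(\theta,P)\in\Pe$, we have $\E_P|\tilde\theta_n-\theta|^2\le C\tau_n/\eps$.
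\end{theorem}

For $d\ge5$, this bound tends to zero when $n\gg\eps^{-d/2}$. Below that threshold the Sinkhorn estimator has a systematic error. Most observations are then isolated, and the loss is dominated by clusters of two. On such a cluster, a doubly stochastic matrix is determined by the weight $q$ of the swap, and its entropy counts the binary entropy of $q$ once for each row. With $t=\ip{\theta',D}$, the cluster contributes
\begin{align}
\max_{q\in[0,1]}\big\{-qt-2q\log q-2(1-q)\log(1-q)\big\}=2\,\ell(t/2). \label{eq:two}
\end{align}
Comparing with \eqref{eq:logistic} suggests that the Sinkhorn loss fits $\theta'/2$ to the truth. The next theorem confirms this.

\begin{theorem}\label{thm:double}
In the bilinear model, let $P$ have density proportional to $e^{-|x-y|^2/(2\eps)}$ on $\Omega^2$, so that the true parameter is $I_d$. Let $n=\lceil\eps^{-a}\rceil$ with $d/4<a<d/2$. As $\eps\to0$, the Sinkhorn estimator converges in probability to $2I_d$.
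\end{theorem}

This plan belongs to $\Pe$ when $\Lambda\ge\Lambda_0$. The four theorems therefore give the following picture, in which consistency means that the worst-case risk over $\Pe$ tends to zero.

\begin{corollary}
Consider the bilinear model with $\Lambda\ge\Lambda_0$, and let $n=\lceil\eps^{-a}\rceil$ with $\eps\to0$.
\begin{enumerate}
\item If $0<a<d/4$, no estimator is consistent.
\item If $d/4<a<d/2$, the swap estimator is consistent and the Sinkhorn estimator is not.
\item If $a>\max\{d/2,2\}$, both are consistent.
\end{enumerate}
\end{corollary}

\paragraph{Related Work.}
The closest work is that of \citet{andrade2024}, which builds on \citet{rigollet2022}. Their bounds need no density assumption and have no exponent depending on $d$, and they also address support recovery. Example 3 shows that exponential dependence on $1/\eps$ is unavoidable in that generality. Our results concern the complementary regime of fixed dimension and low temperature. Polynomial bounds in $1/\eps$ are known for the forward problem of estimating the value \eqref{eq:eot} \citep{genevay2019,mena2019,groppe2024}. They do not by themselves control the cost parameter, because that also requires a lower bound on the curvature of the loss. The uniform deviation bound in the proof of Theorem~\ref{thm:sink} is the argument of \citet{chizat2020} and \citet{groppe2024}.

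Our entropy estimate adapts known techniques. The rotation of coordinates is Minty's, used for general costs by \citet{mccann2012} and for entropic transport by \citet{carlier2023}. Block approximations of the optimal plan appear in the latter paper and in \citet{eckstein2024}. \citet{malamut2023} combine such bounds to control the cost and the entropy separately.

Three phenomena in our results have counterparts elsewhere. The scales $\eps\approx n^{-4/d}$ and $\eps\approx n^{-2/d}$ are the thresholds for exact and almost exact recovery of a hidden geometric matching \citep{kunisky2022}. There the cost is known and the matching is unknown, which is the reverse of our setting. The use of unusually close pairs, and of locally constant random shifts in the lower bound, follows work on variance estimation under random design \citep{robins2008,shen2020}. The factor of two in \eqref{eq:two} is the one known from the fixed-effects logit model with two observations per unit \citep{andersen1973,abrevaya1997}.

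\section{Conclusion}

For bounded densities and non-degenerate costs, inverse entropic optimal transport requires $\eps^{-d/4+o(1)}$ pairs in the worst case, and a local logistic regression attains this. The Sinkhorn estimator requires $\eps^{-d/2+o(1)}$ pairs when $d\ge4$. Some gaps remain. Our minimax bounds differ by a logarithmic factor, and for $d\le3$ we only locate the exponent of the Sinkhorn estimator between $d/2$ and $2$. We have not tracked the dependence of the constants on $d$. Finally, the hard instances have structure at a scale close to $\sqrt\eps$, so smooth marginals may permit faster rates.

\begin{thebibliography}{99}\small
\bibitem[Abrevaya(1997)]{abrevaya1997} J. Abrevaya. The equivalence of two estimators of the fixed-effects logit model. \emph{Economics Letters}, 1997.
\bibitem[Andersen(1973)]{andersen1973} E. B. Andersen. \emph{Conditional Inference and Models for Measuring}. Mentalhygiejnisk Forlag, 1973.
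\bibitem[Andrade et~al.(2024)]{andrade2024} F. Andrade, G. Peyr\'e, and C. Poon. Sparsistency for inverse optimal transport. \emph{ICLR}, 2024.
\bibitem[Carlier et~al.(2023a)]{carlier2023sista} G. Carlier, A. Dupuy, A. Galichon, and Y. Sun. SISTA: learning optimal transport costs under sparsity constraints. \emph{Comm. Pure Appl. Math.}, 2023.
\bibitem[Carlier et~al.(2023b)]{carlier2023} G. Carlier, P. Pegon, and L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations}, 2023.
\bibitem[Chizat et~al.(2020)]{chizat2020} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard, and G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\bibitem[Dupuy and Galichon(2014)]{dupuy2014} A. Dupuy and A. Galichon. Personality traits and the marriage market. \emph{J. Political Economy}, 2014.
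\bibitem[Eckstein and Nutz(2024)]{eckstein2024} S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.}, 2024.
\bibitem[Genevay et~al.(2019)]{genevay2019} A. Genevay, L. Chizat, F. Bach, M. Cuturi, and G. Peyr\'e. Sample complexity of Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem[Groppe and Hundrieser(2024)]{groppe2024} M. Groppe and S. Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. \emph{JMLR}, 2024.
\bibitem[Kalbfleisch(1978)]{kalbfleisch1978} J. D. Kalbfleisch. Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.}, 1978.
\bibitem[Kunisky and Niles-Weed(2022)]{kunisky2022} D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. \emph{SODA}, 2022.
\bibitem[Liang and Qin(2000)]{liang2000} K.-Y. Liang and J. Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. Roy. Statist. Soc. B}, 2000.
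\bibitem[Malamut and Sylvestre(2023)]{malamut2023} H. Malamut and M. Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv preprint, 2023.
\bibitem[McCann et~al.(2012)]{mccann2012} R. J. McCann, B. Pass, and M. Warren. Rectifiability of optimal transportation plans. \emph{Canad. J. Math.}, 2012.
\bibitem[Mena and Niles-Weed(2019)]{mena2019} G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. \emph{NeurIPS}, 2019.
\bibitem[Nutz(2021)]{nutz2021} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.
\bibitem[Radford et~al.(2021)]{radford2021} A. Radford et al. Learning transferable visual models from natural language supervision. \emph{ICML}, 2021.
\bibitem[Rigollet and Stromme(2022)]{rigollet2022} P. Rigollet and A. J. Stromme. On the sample complexity of entropic optimal transport. arXiv preprint, 2022.
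\bibitem[Robins et~al.(2008)]{robins2008} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, vol.~2, 2008.
\bibitem[Shen et~al.(2020)]{shen2020} Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.}, 2020.
\bibitem[Shi et~al.(2023)]{shi2023} L. Shi, G. Zhang, H. Zhen, J. Fan, and J. Yan. Understanding and generalizing contrastive learning from the inverse optimal transport perspective. \emph{ICML}, 2023.
\bibitem[Stuart and Wolfram(2020)]{stuart2020} A. M. Stuart and M.-T. Wolfram. Inverse optimal transport. \emph{SIAM J. Appl. Math.}, 2020.
\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$h$, $Q$, $P_Q$ & Mesh size $1/\lceil\eps^{-1/2}\rceil$, a cell, and $P$ conditioned on that cell.\\
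$S$, $D$, $w$ & The swap, the vector in \eqref{eq:D}, and the same-cell indicator.\\
$D_{ij}$, $w_{ij}$ & Values of $D$ and $w$ at $(Z_i,Z_j)$.\\
$U_n[k]$ & The U-statistic $\binom n2^{-1}\sum_{i<j}k(Z_i,Z_j)$.\\
$I(\pi)$ & Mutual information $\kl(\pi\Vert\mu\otimes\nu)$ of $\pi\in\Pi(\mu,\nu)$.\\
$\rho$, $r$ & $\rho=4d\log(1/\eps)$ and $r=\sqrt{\eps\rho}$.\\
\bottomrule
\end{tabular}
\end{center}

We use two elementary bounds repeatedly. First, \eqref{eq:D} gives $|D|\le C$ whenever $w=1$. Second, a standard normal vector $\xi\in\R^d$ satisfies
\begin{align}
\Pr[|\xi|^2>\rho]\le2^{d/2}e^{-\rho/4}=2^{d/2}\eps^d. \label{eq:tail}
\end{align}

\section{Geometry of Entropic Plans}\label{app:geometry}

This section proves Proposition~\ref{prop:cells}. We first bound the entropy of the cell containing $Z\sim P$, and then study the plan inside a typical cell.

\subsection{Entropy of the Cell Label}

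\begin{lemma}\label{lem:entropy}
Let $H=-\sum_QP(Q)\log P(Q)$ and $H_\star=d\log(1/h)$. Then $H\le H_\star+C$ and $|I(P)-H_\star|\le C$.
\end{lemma}

\begin{proof}
Let $\pi_0$ be an optimal plan for the unregularized problem with the same cost and marginals. By Kantorovich duality, there are continuous $\varphi_0,\psi_0$ such that
\[
G(x,y):=c_\theta(x,y)-\varphi_0(x)-\psi_0(y)
\]
is nonnegative on $\Omega^2$ and vanishes $\pi_0$-almost surely. Put $g:=\E_PG/\eps=\int c_\theta\,d(P-\pi_0)/\eps\ge0$.

\emph{Step 1: for $t\ge1$, the set $\{G\le t\eps\}$ meets at most $Ct^dh^{-d}$ cells.}
Cover $\Omega^2$ by at most $C$ products of cubes, on each of which $\nabla_{xy}c_\theta$ stays within $\kappa/2$ in operator norm of its value $M$ at one point. Fix one of these boxes and use the coordinates $\alpha=x-My$ and $\beta=x+My$. By Assumption~\ref{asm}(ii), this linear change of variables and its inverse have norm at most $C$, and $|M\Delta y|\ge\kappa|\Delta y|$. For $z,z'$ in the box, the nonnegativity of $G$ and \eqref{eq:D} give
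\begin{align*}
G(z)+G(z')&\ge G(z)+G(z')-G(x,y')-G(x',y)=\Delta x^\top\bar M_\theta\Delta y\\
&\ge\Delta x^\top M\Delta y-\tfrac12|\Delta x|\,|M\Delta y|\\
&\ge\tfrac14\big(|\Delta\beta|^2-|\Delta\alpha|^2\big)-\tfrac18\big(|\Delta\beta|^2+|\Delta\alpha|^2\big)
=\tfrac18\big(|\Delta\beta|^2-3|\Delta\alpha|^2\big).
\end{align*}
Cover the range of $\alpha$ by $Ch^{-d}$ cubes of side $h$. Two points of $\{G\le t\eps\}$ in the box whose $\alpha$-coordinates lie in the same cube satisfy $|\Delta\beta|^2\le16t\eps+3dh^2$. The points over one cube therefore form a set of diameter at most $C\sqrt t\,h$, which meets at most $Ct^d$ cells. This proves the claim. With $G_Q=\inf_QG$, it follows that
\begin{align}
\sum_Qe^{-G_Q/(2\eps)}\le\sum_{t=1}^\infty Ct^dh^{-d}e^{-(t-1)/2}\le Ch^{-d}. \label{eq:partition}
\end{align}

\emph{Step 2: a competitor.}
Draw a cell $Q$ with probability $\pi_0(Q)$, and then draw $X$ and $Y$ independently from the two marginals of $\pi_0(\cdot\,|Q)$. The resulting law $\pi_1$ belongs to $\Pi(\mu,\nu)$. By Step 1, the cell takes at most $Ch^{-d}$ values. Since $X$ and $Y$ are independent given the cell, $I(\pi_1)\le H_\star+C$. Moreover,
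\[
\int c_\theta\,d(\pi_1-\pi_0)=\frac\eps2\sum_Q\pi_0(Q)\,\E_{\pi_0(\cdot|Q)^{\otimes2}}\ip{\theta,D}\le C\eps.
\]
The optimality of $P$ in \eqref{eq:eot} now yields
\begin{align}
g+I(P)\le H_\star+C. \label{eq:opt}
\end{align}

\emph{Step 3: conclusion.}
Each cube has mass at most $\Lambda h^d$ under $\mu$ and $\nu$. The cubes containing $X$ and $Y$ thus each have entropy at least $H_\star-\log\Lambda$. By data processing,
\begin{align}
I(P)\ge2H_\star-2\log\Lambda-H. \label{eq:dpi}
\end{align}
Together, \eqref{eq:opt} and \eqref{eq:dpi} give $g\le H-H_\star+C$. On the other hand, Gibbs' inequality and \eqref{eq:partition} give
\[
H\le\sum_QP(Q)\frac{G_Q}{2\eps}+\log\sum_Qe^{-G_Q/(2\eps)}\le\frac g2+H_\star+C.
\]
Hence $H-H_\star\le\frac12(H-H_\star)+C$, which proves the first claim. The second follows from \eqref{eq:opt} and \eqref{eq:dpi}.
\end{proof}

In particular $e^{I(P)}\asymp\eps^{-d/2}$, which justifies the description of the thresholds in the introduction.

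\subsection{Proof of Main Results}

\begin{lemma}\label{lem:slab}
A probability measure on a cube of side $h$ with density at most $Kh^{-d}$ has covariance matrix at least $cK^{-2}h^2I_d$.
\end{lemma}
\begin{proof}
A slab of width $2sh$ meets the cube in volume at most $Csh^d$. For $s=1/(2CK)$, it has mass at most $1/2$. Centering the slab at the mean shows that the variance in every direction is at least $s^2h^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
The quantity $\log(\Lambda h^d/P(Q))$ is nonnegative. By Lemma~\ref{lem:entropy}, its mean under $P$ is at most a constant $C_1$. For $\eta\in(0,1)$, let $\mathcal G$ consist of the cells on which it is at most $C_1/\eta$. These cells satisfy $P(Q)\ge e^{-C_1/\eta}h^d$, and by Markov's inequality their total mass is at least $1-\eta$.

Fix $v\in\R^p$, and let $M_Q$ be the value of $\nabla_{xy}c_v$ at the center $(x_Q,y_Q)$ of $Q$. The map $\nabla_{xy}c_v$ is bounded by $C|v|$ and is $C|v|$-Lipschitz. Assumption~\ref{asm}(iii) therefore gives
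\begin{align}
\sum_{Q\in\mathcal G}P(Q)\|M_Q\|_F^2\ge\big(\kappa^2-C\eta-Ch\big)|v|^2\ge\tfrac12\kappa^2|v|^2, \label{eq:MQ}
\end{align}
once $\eta$ and $\eps_0$ are small enough. We fix such an $\eta$, which does not depend on $v$, $P$ or $\eps$.

Let $Q\in\mathcal G$. By \eqref{eq:D}, on $Q$ the cost $c_\theta(x,y)$ differs from $c_\theta(x,y_Q)+c_\theta(x_Q,y)-c_\theta(x_Q,y_Q)$ by at most $C\eps$. Hence, by \eqref{eq:gibbs}, there are probability measures $\mu_Q,\nu_Q$ on the two cubes of $Q$ such that
\[
c\,\mu_Q\otimes\nu_Q\le P_Q\le C\,\mu_Q\otimes\nu_Q.
\]
Taking marginals in the left inequality gives $\mu_Q\le C\mu/P(Q)$ and $\nu_Q\le C\nu/P(Q)$. Both measures thus have density at most $Ch^{-d}$. By Lemma~\ref{lem:slab}, their covariance matrices $\Sigma,\Sigma'$ are at least $ch^2I_d$. It follows that
\[
\E_{P_Q\otimes P_Q}(\Delta x^\top M_Q\Delta y)^2\ge c\operatorname{tr}(M_Q^\top\Sigma M_Q\Sigma')\ge ch^4\|M_Q\|_F^2.
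\]
For $z,z'\in Q$, \eqref{eq:D} also gives $|\ip{v,D}+\Delta x^\top M_Q\Delta y/\eps|\le Ch|v|$. Since $h^2\ge\eps/4$, we obtain
\[
\E_{P_Q\otimes P_Q}\ip{v,D}^2\ge c\|M_Q\|_F^2-Ch^2|v|^2.
\]
Multiply by $P(Q)$, sum over $\mathcal G$, use \eqref{eq:MQ}, and decrease $\eps_0$ if necessary.
\end{proof}

\section{Statistical Analysis of the Swap Estimator}

We show that the gradient of the objective in \eqref{eq:swap} is centered at the true parameter, and that the gradient and the design matrix both concentrate.

\subsection{Intermediate Results}

\begin{lemma}\label{lem:center}
If $k$ is bounded and $k\circ S=k$, then $\E_{P\otimes P}[k\,\ell'(\ip{\theta,D})D]=0$.
\end{lemma}
\begin{proof}
Put $t=\ip{\theta,D}$ and $F=k\ell'(t)D=-kD/(1+e^t)$. Changing variables by $S$ gives $\E F=\E[e^{-t}\,F\circ S]$. Since $D\circ S=-D$, we have $e^{-t}F\circ S=kD/(1+e^t)=-F$.
\end{proof}

\begin{lemma}\label{lem:ustat}
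Let $k$ be a symmetric kernel with values in a Euclidean space, and suppose that $|k(z,z')|\le B\,\one\{|x-x'|\le R\}$. Then
\[
\E\big|U_n[k]-\E k\big|^2\le CB^2\Big(\frac{R^{2d}}n+\frac{R^d}{n^2}\Big).
\]
\end{lemma}
\begin{proof}
By Hoeffding's variance formula, the left side is at most
\[
\frac4n\E\big|\E[k(Z,Z')\mid Z]\big|^2+\frac2{n(n-1)}\E|k|^2.
\]
A ball of radius $R$ has $\mu$-mass at most $CR^d$. Hence $|\E[k\mid Z]|\le CBR^d$ and $\E|k|^2\le CB^2R^d$.
\end{proof}

\begin{lemma}\label{lem:design}
With probability at least $1-C(n^{-1}+n^{-2}h^{-d})$, we have $U_n[wDD^\top]\succeq ch^dI_p$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:cells} gives
\[
\E[wDD^\top]=\sum_QP(Q)^2\,\E_{P_Q\otimes P_Q}[DD^\top]\succeq2ch^dI_p
\]
for a suitable $c$. By Lemma~\ref{lem:ustat} with $R=\sqrt d\,h$, the squared Frobenius norm of the deviation has mean at most $Ch^{2d}(n^{-1}+n^{-2}h^{-d})$. The claim follows from Markov's inequality.
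\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $v=\hat\theta_n-\theta$ and $\Xi=U_n[w\,\ell'(\ip{\theta,D})D]$. The indicator $w$ is invariant under $S$, so Lemmas~\ref{lem:center} and~\ref{lem:ustat} give
\[
\E|\Xi|^2\le Ch^{2d}(n^{-1}+n^{-2}h^{-d}).
\]
When $w=1$, we have $|\ip{\theta',D}|\le C$ for all $\theta'\in\Theta$, and $\ell''\ge c$ on this range. Comparing the objective \eqref{eq:swap} at $\hat\theta_n$ and at $\theta$ therefore gives
\[
0\ge\ip{\Xi,v}+c\,v^\top U_n[wDD^\top]v.
\]
On the event of Lemma~\ref{lem:design}, this implies $|v|\le Ch^{-d}|\Xi|$. Off that event, $|v|\le\operatorname{diam}\Theta$. Adding the two contributions and using $h^2\ge\eps/4$ proves the theorem.
\end{proof}

\section{Minimax Lower Bound}

We use Le Cam's method in the following form. Suppose that two mixtures of sampling distributions are within $1/2$ in total variation, and that the parameter equals $A_0$ throughout the first mixture and $A_1$ throughout the second. Then the minimax risk is at least $\|A_0-A_1\|_F^2/16$. We only need parameters $\lambda I_d$ with $\lambda\in[1,2]$, for which parts (ii) and (iii) of Assumption~\ref{asm} hold. Let $\gamma_s$ be the density of $N(0,sI_d)$.

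\subsection{Two Families of Plans}\label{app:families}

\paragraph{A homogeneous family.}
Let $P^\lambda$ have density proportional to $\gamma_{\eps/\lambda}(y-x)$ on $\Omega^2$. It is an entropic plan with parameter $\lambda I_d$. Its normalizing constant lies in $[c,1]$, so its density is at most $C\gamma_{\eps/\lambda}(y-x)$. Consequently, its marginal densities are bounded by a constant depending only on $d$, and
\begin{align}
\E_{P^\lambda}\big(|X-Y|^2/\eps\big)^2\le C,\qquad P^\lambda(|X-Y|>r)\le C\eps^d. \label{eq:homog}
\end{align}

\paragraph{A family with local shifts.}
Choose $m\asymp r^{-d}$ points $t_1,\dots,t_m\in\Omega$, at distance at least $10r$ from each other and at least $3r$ from the boundary. Let $B_b$ and $B_b'$ be the balls around $t_b$ of radii $r$ and $3r$. The total volume $V_0=m\operatorname{vol}(B_1)$ is at least $c$.

For shifts $s=(s_1,\dots,s_m)$ in $\R^d$, let $R_{\lambda,s}$ be the following law. Draw $b$ uniformly, draw $X$ uniformly from $B_b$, and set $Y=X+s_b+\sqrt{\eps/\lambda}\,\xi$ with $\xi$ standard normal.

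\begin{lemma}\label{lem:blocks}
There is $\Lambda_0(d)$ with the following property. If $\max_b|s_b|\le r$, then $R_{\lambda,s}$ is within $C\eps^d$ in total variation of an entropic plan $P_{\lambda,s}$ on $\Omega^2$ with parameter $\lambda I_d$ and marginal densities at most $\Lambda_0$.
\end{lemma}
\begin{proof}
Let $q(x,y)=f(x)g(y)\gamma_{\eps/\lambda}(y-x)/V_0$, where
\[
f(x)=\sum_b\one_{B_b}(x)\,e^{-\lambda\ip{s_b,x-t_b}/\eps},\qquad
g(y)=\sum_b\one_{B'_b}(y)\,e^{\lambda\ip{s_b,y-t_b}/\eps-\lambda|s_b|^2/(2\eps)}.
\]
On $B_b\times B_b'$, we have $q=\gamma_{\eps/\lambda}(y-x-s_b)/V_0$, which is the density of $R_{\lambda,s}$. By \eqref{eq:tail}, $R_{\lambda,s}$ gives mass at most $C\eps^d$ to the complement of these sets.

On $B_b\times B'_{b'}$ with $b\ne b'$, we have $fg\le e^{4\lambda\rho}$ and $|x-y|\ge6r$. There,
\[
q\le C\eps^{-d/2}e^{4\lambda\rho-18\lambda\rho}\le C\eps^d.
\]
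Thus $q$ is within $C\eps^d$ in $L^1$ of the density of $R_{\lambda,s}$, and its marginals are at most $1/V_0+C\eps^d$. Its normalization has the product form described after \eqref{eq:gibbs}, so it is the required plan.
\end{proof}

We take $\Lambda_0$ large enough to cover the homogeneous family as well.

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The laws $P^\lambda$ form an exponential family with sufficient statistic $-|x-y|^2/(2\eps)$, whose variance is bounded by \eqref{eq:homog}. Hence $\kl(P^1\Vert P^\lambda)\le C(\lambda-1)^2$. Taking $\lambda=1+c/\sqrt n$ and applying Pinsker's inequality gives the lower bound $c/n$. This proves the theorem when $n>\eps^{-d/2}$, so assume $n\le\eps^{-d/2}$.

For $\delta\in(0,1/2]$, consider two experiments. In the first, the sample is drawn from $R_{1,0}$. In the second, the shifts $s_b$ are drawn independently from $N(0,\delta\eps I_d)$, and the sample is then drawn from $R_{\lambda,s}$ with $\lambda=1/(1-\delta)$.

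The $X_i$ have the same law in both experiments. Condition on them, and suppose that $B_b$ contains $k\ge1$ of them. Each coordinate of the $k$ residuals $(Y_i-X_i)/\sqrt\eps$ has law $N(0,I_k)$ in the first experiment and $N(0,(1-\delta)I_k+\delta\one\one^\top)$ in the second. Different balls and coordinates are independent. The divergence of the second law from the first is
\[
-\tfrac12\big[\log(1+(k-1)\delta)+(k-1)\log(1-\delta)\big]\le\tfrac12k(k-1)\delta^2,
\]
where we used $\log(1+u)\ge u-u^2/2$ for $u\ge0$ and $\log(1-\delta)\ge-\delta-\delta^2$. The sum of $k(k-1)$ over the balls has mean $n(n-1)/m$. The divergence between the experiments is therefore at most $dn^2\delta^2/(2m)$. With
\[
\delta^2=\min\Big\{\frac14,\ \frac m{4dn^2}\Big\},
\]
Pinsker's inequality bounds their total variation distance by $1/4$.

We now make two changes so that both experiments lie in $\Pe$. First, condition the shifts on $\max_b|s_b|\le r$. By \eqref{eq:tail}, this costs at most $Cm\eps^d$ in total variation. Second, replace each $R_{\lambda,s}$ by $P_{\lambda,s}$. By Lemma~\ref{lem:blocks}, this costs at most $Cn\eps^d$. Both amounts are $O(\eps^{d/2})$, so the distance stays below $1/2$ for small $\eps_0$.

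The two parameters are at distance at least $\delta$, so the minimax risk is at least $c\min\{1,m/n^2\}$. Since $m\asymp(\eps\log(1/\eps))^{-d/2}$, averaging this with the bound $c/n$ completes the proof.
\end{proof}

\section{Statistical Analysis of the Sinkhorn Estimator}

\subsection{Consistency with Many Pairs}

Let $\Lo(\theta')=[\E_Pc_{\theta'}-\OT(\mu,\nu;\theta')]/\eps$ be the population loss.

\begin{lemma}\label{lem:growth}
For $(\theta,P)\in\Pe$ and $\theta'\in\Theta$, we have $\Lo(\theta')-\Lo(\theta)\ge c|\theta'-\theta|^2$.
\end{lemma}
\begin{proof}
Let $P'$ be the entropic plan for $c_{\theta'}$ with marginals $\mu,\nu$. By \eqref{eq:gibbs}, $\Lo(\theta')=-\E_P\log\frac{dP'}{d(\mu\otimes\nu)}$. The chain rule gives
\[
\Lo(\theta')-\Lo(\theta)=\kl(P\Vert P')\ge\sum_QP(Q)\kl(P_Q\Vert P'_Q)=\frac12\sum_QP(Q)\kl(P_Q\otimes P_Q\Vert P'_Q\otimes P'_Q).
\]
The swap maps $Q\times Q$ to itself. Hence \eqref{eq:logistic} holds for $P_Q\otimes P_Q$, and it holds for $P_Q'\otimes P_Q'$ with $\theta'$ in place of $\theta$. Condition on the set $\{(z,z'),S(z,z')\}$ and apply the chain rule and Pinsker's inequality. With $\sigma(t)=1/(1+e^{-t})$, this gives
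\[
\kl(P_Q\otimes P_Q\Vert P'_Q\otimes P'_Q)\ge2\,\E_{P_Q\otimes P_Q}\big[\sigma(\ip{\theta,D})-\sigma(\ip{\theta',D})\big]^2\ge c\,\E_{P_Q\otimes P_Q}\ip{\theta-\theta',D}^2,
\]
because both arguments of $\sigma$ are bounded. Proposition~\ref{prop:cells} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sink}]
Let $\|\mu-\mu'\|_*$ be the supremum of $|\int F\,d(\mu-\mu')|$ over convex $1$-Lipschitz functions $F$ on $\Omega$. For any probability measure $\mu$ on $\Omega$, chaining with Bronshtein's entropy bound gives $\E\|\mu_n-\mu\|_*\le C\tau_n$ \citep{chizat2020}.

For arbitrary marginals, the dual of \eqref{eq:eot} can be written as \citep{nutz2021}
\[
\OT(\mu,\nu;\theta')=\max_{\psi\text{ bounded}}\int\psi\,d\nu+\int\psi^\nu\,d\mu,\qquad
\psi^\nu(x)=-\eps\log\int e^{[\psi(y)-c_{\theta'}(x,y)]/\eps}\,d\nu(y).
\]
The gradient of $\psi^\nu$ is an average of $\nabla_xc_{\theta'}$. Its Hessian is an average of $\nabla_x^2c_{\theta'}$ minus a positive semidefinite matrix. Thus $C|x|^2-\psi^\nu$ is convex and Lipschitz, uniformly in $\psi,\nu,\theta'$ and $\eps$. It follows that
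\[
|\OT(\mu,\nu;\theta')-\OT(\mu',\nu;\theta')|\le C\|\mu-\mu'\|_*,
\]
and the same bound holds in the second argument. Also, the empirical mean of each feature $c_k$ has expected error at most $C/\sqrt n$. Therefore $\E\sup_\Theta|\Lo_n-\Lo|\le C\tau_n/\eps$. Since $\Lo(\tilde\theta_n)-\Lo(\theta)\le2\sup_\Theta|\Lo_n-\Lo|$, Lemma~\ref{lem:growth} gives the result.
\end{proof}

\subsection{Doubling with Few Pairs}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Here $P$ is the plan $P^1$ of Appendix~\ref{app:families}, and $\ip{A,D}=\Delta x^\top A\,\Delta y/\eps$. Put $N=n^2\eps^{d/2}$. By the choice of $a$, the three quantities $1/n$, $1/N$ and $n\eps^{d/2}$ tend to zero polynomially in $\eps$, whereas $\rho$ grows logarithmically.

Writing couplings of $\mu_n$ and $\nu_n$ as $T/n$ with $T$ doubly stochastic, we have $n\Lo_n(A)=F(A)-n\log n$, where
\[
F(A)=\max_T\sum_{i,j}T_{ij}\Big(\frac{X_i^\top AY_j}\eps-\log T_{ij}\Big)-\sum_i\frac{X_i^\top AY_i}\eps.
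\]
We compare $F$ with a pairwise logistic loss.

\emph{Step 1: clusters.}
By \eqref{eq:homog}, with probability tending to one, $|X_i-Y_i|\le r$ for all $i$. We work on this event. Join $i$ and $j$ by an edge if $|X_i-X_j|\le6r$. The indicator of an edge then equals
\[
k_{ij}=\one\{|X_i-X_j|\le6r,\ |Y_i-Y_j|\le8r\},
\]
which is invariant under the swap. Define
\[
V(B)=\sum_{i<j}k_{ij}\,\ell(\ip{B,D_{ij}}).
\]
On an edge, $|D_{ij}|\le48\rho$. For $B\in\Theta$, each term of $V$ thus lies in $[0,C\rho]$.

Call a connected component \emph{large} if it has at least three vertices, and let $W$ be the number of paths with two edges. Every vertex and every edge of a large component lies on such a path, so large components have at most $3W$ vertices and $2W$ edges in total. Since $\E W\le Cn^3r^{2d}=CN\cdot n\eps^{d/2}\rho^d$, we have $\rho W=o_P(N)$.

\emph{Step 2: a lower bound for every $A$.}
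Take $T$ to be the identity outside the components of size two, and optimize it on each of those. By \eqref{eq:two},
\begin{align}
F(A)\ge2V(A/2)-C\rho W\qquad\text{for all }A\in\Theta. \label{eq:Flower}
\end{align}

\emph{Step 3: an upper bound at $A=2I_d$.}
Let $\Gamma_{ij}=|X_i-Y_j|^2/\eps$. In the formula for $F(2I_d)$, we may replace $2X_i^\top Y_j/\eps$ by $-\Gamma_{ij}$, since terms depending only on the row or only on the column cancel. For real $u_i,v_j$, apply the inequality $T(s-\log T)\le e^s-T$ with $s=u_i+v_j-\Gamma_{ij}$ and sum over $i,j$. This gives
\begin{align}
F(2I_d)\le\sum_{i,j}e^{u_i+v_j-\Gamma_{ij}}+\sum_i(\Gamma_{ii}-u_i-v_i-1). \label{eq:dual}
\end{align}
We choose $u,v$ on each component, and first add up the terms of \eqref{eq:dual} whose indices lie in that component.
\begin{itemize}
\item For an isolated vertex, take $u_i=v_i=\Gamma_{ii}/2$. The contribution is zero.
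\item For a component $\{i,j\}$, let $t=\ip{I_d,D_{ij}}=(\Gamma_{ij}+\Gamma_{ji}-\Gamma_{ii}-\Gamma_{jj})/2$ and $b=(\Gamma_{ij}-\Gamma_{ji})/4$. Take
\[
u_i=\tfrac{\Gamma_{ii}-\ell(t)}2+b,\quad v_i=\tfrac{\Gamma_{ii}-\ell(t)}2-b,\quad
u_j=\tfrac{\Gamma_{jj}-\ell(t)}2-b,\quad v_j=\tfrac{\Gamma_{jj}-\ell(t)}2+b.
\]
The two diagonal exponentials equal $e^{-\ell(t)}$ and the two others equal $e^{-t-\ell(t)}$. They sum to $2$, so the contribution is $2\ell(t)$.
\item On a large component, take $u_i=-\log n$ and $v_i=0$. Each vertex contributes at most $\rho+\log n\le C\rho$.
\end{itemize}
In the second case, the distances $|X_i-Y_j|$ and $|X_j-Y_i|$ are at most $7r$ and differ by at most $2r$, so $|b|\le7\rho$. Hence every $u_i$ and $v_j$ is at most $7.5\rho$. If $i$ and $j$ lie in different components, then $\Gamma_{ij}\ge25\rho$. The remaining terms of \eqref{eq:dual} therefore sum to at most $n^2e^{-10\rho}\le1$. We conclude that
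\begin{align}
F(2I_d)\le2V(I_d)+C\rho W+1. \label{eq:Fupper}
\end{align}

\emph{Step 4: growth of $V$.}
By Lemmas~\ref{lem:center} and~\ref{lem:ustat},
\[
\E\|\nabla V(I_d)\|_F^2\le C\rho^2(n^3r^{2d}+n^2r^d)=C\rho^2N^2\Big(\frac{\rho^d}n+\frac{\rho^{d/2}}N\Big)=o(N^2).
\]
Every term of $V$ is convex. For small $\eps$, we have $k_{ij}\ge w_{ij}$, and the terms with $w_{ij}=1$ satisfy $\ell''\ge c$ throughout $\Theta$. By Lemma~\ref{lem:design}, $\sum_{i<j}w_{ij}D_{ij}D_{ij}^\top\succeq cNI_p$ with probability tending to one. Thus, uniformly over $B\in\Theta$,
\[
V(B)-V(I_d)\ge cN\|B-I_d\|_F^2-o_P(N).
\]
Take $B=A/2$ and combine this with \eqref{eq:Flower} and \eqref{eq:Fupper}. Uniformly over $A\in\Theta$,
\[
F(A)-F(2I_d)\ge cN\|A-2I_d\|_F^2-o_P(N).
\]
Since $2I_d\in\Theta$, the left side is at most zero at any minimizer of $F$ over $\Theta$. Every such minimizer therefore converges in probability to $2I_d$.
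\end{proof}

\end{document}
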